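# LOWER BOUNDS ON THE SIZE OF EXACT EXISTENCE CRITERIA FOR THE AHO DIRECTION IN THE MONOTONE SEMI-DEFINITE LCP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the monotone LCP over $n\times n$ symmetric matrices, Tseng showed that the direction of Alizadeh, Haeberly, and Overton (AHO) exists at a positive definite pair $(x,y)$ for all problem data exactly when a certain quadratic form in $n(n+1)/2$ variables is positive definite. For $n=2$ he reduced this to two algebraic inequalities. We show that no exact criterion can be much smaller than his. For every large $n$, there is an $x$ for which any exact description of the admissible $y$ by real-analytic inequalities needs at least $n^2/(150\log_2 n)$ of them. Any exact linear matrix inequality has at least this order, even if auxiliary variables are allowed. Both bounds are optimal within a factor $O(\log n)$. Without auxiliary variables, the order $n(n+1)/2$ is optimal for every $n\ge2$ and every $x$ with distinct eigenvalues.

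## 1 Introduction

The search direction of Alizadeh, Haeberly, and Overton (AHO) [1] can fail to exist at a positive definite iterate, and a series of papers has sought conditions that rule this out. Sufficient conditions were found by Shida, Shindoh, and Kojima [10] (also see [12]) and by Monteiro and Zanjácomo [8]. Tunçel and Wolkowicz [14] strengthened both, and their work led to a study of the spectra of the Kronecker products involved [6]. Tseng [13] derived the conditions of [8, 10] from a single necessary and sufficient condition, which he wrote out for $n=2$ as a pair of polynomial inequalities. The conditions of [8, 10] involve $n\times n$ matrices, whereas Tseng's involves a matrix of order $n(n+1)/2$. We ask whether further strengthening could produce a condition that is both small and exact, and we show that it cannot.

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices, with $\langle x,y\rangle:=\mathrm{tr}[x^Ty]$ and dimension $N:=n(n+1)/2$. Let $\mathcal S_{++}$ be its positive definite cone, and write $x\circ y:=(xy+yx)/2$. [We treat a single block, since the criterion below splits over the blocks of a block-diagonal space.] The AHO direction at $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$ solves
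$$y\circ u+x\circ v=r,\qquad Mu-v=-s, \tag{1}$$
where $M:\mathcal S\to\mathcal S$ is monotone and linear and $r,s\in\mathcal S$. By [13, Cor. 1], the system (1) is uniquely solvable for all $M$ and $s$ if and only if the quadratic form
$$Q_{x,y}(d):=2\langle x\circ d,\,y\circ d\rangle=\mathrm{tr}[dyxd+dydx],\qquad d\in\mathcal S, \tag{2}$$
is positive definite. Thus the object to be described is the open convex cone
$$\mathcal K(x):=\{y\in\mathcal S:\ Q_{x,y}\succ0\}.$$
[It lies in $\mathcal S_{++}$, as one sees by taking $d=ww^T$ with $w$ an eigenvector of $y$.] The condition of [10] is $x\circ y\succeq0$, a linear matrix inequality (LMI) in $y$ of order $n$. That of [8] is $\frac\omega2x^{-1}\preceq y\preceq\frac{3\omega}2x^{-1}$, an LMI of order $2n$ with one auxiliary variable $\omega$.

We prove three lower bounds.

First, for every large $n$ we construct a pair $(\bar x,\bar y)$ near which no Boolean combination of fewer than $n^2/(150\log_2n)$ real-analytic inequalities is exact (see Prop. 4(a) and Cor. 1). The inequalities may have any degree and may involve inverses and square roots of $x$ and $y$. The bound holds whether $x$ is free, diagonal as in [13, Prop. 3], or fixed at $\bar x$. The pair can be placed in the central path neighborhood
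$$\|x^{1/2}yx^{1/2}-\omega I\|_\infty<\gamma\omega\quad\text{for some }\omega>0, \tag{3}$$
for any prescribed $\gamma>4/5$.

Second, the same bound holds for the order of any LMI that describes $\mathcal K(\bar x)$, with any number of auxiliary variables (see Prop. 4(b)). The matrix of (2) gives an exact LMI of order $N$, and its leading principal minors give $N$ exact inequalities. Hence both bounds are optimal within a factor $O(\log n)$.

Third, for $n\ge2$ and every $x$ with distinct eigenvalues, the determinant of (2) is irreducible in $y$. Consequently an exact polynomial criterion needs a polynomial of degree at least $N$, and an exact LMI without auxiliary variables has order at least $N$ (see Prop. 5).

We know of no earlier lower bounds for this problem, but we borrow several ideas. The bound for sign tests on a cube is essentially Rabin's theorem [9], and our proof of it is the fan argument of real algebraic geometry (see Bröcker [2]). The bound for LMIs uses positive semidefinite factorizations [3, 4]. The quadratic exponents in Prop. 2 come from Strassen's degeneration of matrix multiplication to a diagonal tensor [11]. The second-order perturbation in Prop. 3 is in the spirit of the gadgets of Kempe, Kitaev, and Regev [7]. The new step is to find, as a limit of the particular forms (2), a cube whose dimension is nearly that of $\mathcal S$.

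Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_\infty$ is the spectral norm, $I_p$ is the identity of order $p$, and $H^+$ is the pseudoinverse of $H$. We identify a symmetric matrix $H$ with the form $H(v):=\langle v,Hv\rangle$, and we write $C\boxplus D:=C\otimes I+I\otimes D$. Rectangular matrices are viewed as tensors, so that for symmetric $C,D$ the matrix $C\boxplus D$ represents $V\mapsto CV+VD$. If $x=x_1\oplus x_2$ and $y=y_1\oplus y_2$, then (2) gives
$$Q_{x,y}\left(\begin{bmatrix}d_1&V\\V^T&d_2\end{bmatrix}\right)=Q_{x_1,y_1}(d_1)+Q_{x_2,y_2}(d_2)+\big\langle V,\big((x_1\boxplus x_2)\circ(y_1\boxplus y_2)\big)V\big\rangle. \tag{4}$$

## 2 The Results

A *family* $H$ consists of quadratic forms $H_z$ on a fixed Euclidean space, with coefficients polynomial in a parameter $z$ that ranges over a finite-dimensional real affine space. Besides (2), our main example is the *cube family*
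$$\Gamma_t(u):=\|u\|^2+2\sum_{a=1}^kt_au_{2a-1}u_{2a},\qquad t\in\Re^k, \tag{5}$$
where $u$ has at least $2k$ coordinates. This form is positive definite exactly when $|t_a|<1$ for all $a$.

A *sign test* is a finite binary decision tree whose leaves accept or reject. Each inner node is labeled by a function of $z$, not identically zero, and branches on its sign. The test is *correct* for $H$ on a set if, at each point $z$ of the set where no label vanishes, it accepts when $H_z\succ0$ and rejects when $H_z$ takes a negative value. We define two measures:

- $\tau(H)$ is the least depth of a test with polynomial labels that is correct everywhere.
- $\tau(H,\bar z)$ is the least depth of a test that has real-analytic labels, and is correct, on some open ball centered at $\bar z$.

We say that $H$ *degenerates* to a family $H'$ if there is a mapping $z(\epsilon,t)$, polynomial in $(\epsilon,1/\epsilon,t)$, with the following properties for each $t$.

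- (D1) If $H'_t\succ0$, then $H_{z(\epsilon,t)}\succ0$ for all small $\epsilon>0$.
- (D2) Each vector $v$ has *approximants* $v_\epsilon$ such that $H_{z(\epsilon,t)}(v_\epsilon)\to H'_t(v)$ as $\epsilon\downarrow0$.

The degeneration is *at $\bar z$* if $z(\epsilon,t)$ is polynomial in $(\epsilon,t)$ and $z(0,t)=\bar z$ for all $t$. The first proposition says that degeneration cannot make testing harder, and that the cube is hard.

**Proposition 1** *If $H$ degenerates to $H'$, then $\tau(H)\ge\tau(H')$. If the degeneration is at $\bar z$, then $\tau(H,\bar z)\ge\tau(H')$. The family (5) has $\tau(\Gamma)\ge k$.*

**Proof.** Take a correct test for $H$, polynomial in the first case and analytic in the second. Choose a direction $w$ such that no label vanishes at $z(1,0)+w$ in the first case, or at the point $\bar z+w$ of the ball in the second. For each label $f$, expand
$$f(z(\epsilon,t)+\delta w)=\sum_{i,j}f_{ij}(t)\,\delta^i\epsilon^j .$$
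In the first case the sum is finite, with $j$ possibly negative. In the second it is a power series that converges near $(\delta,\epsilon)=(0,0)$ for each $t$. In both cases the $f_{ij}$ are polynomials; in the second this is because $z(\epsilon,t)-\bar z$ is divisible by $\epsilon$. By the choice of $w$, they are not all zero. Replace $f$ by the nonzero $f_{ij}$ with lexicographically least $(i,j)$.

Fix $t$ at which no new label vanishes. If we take first $\epsilon>0$ and then $\delta>0$ small enough, each old label has at $z:=z(\epsilon,t)+\delta w$ the sign that its replacement has at $t$. By (D1), (D2), and continuity, we may also assume that $H_z\succ0$ if $H'_t\succ0$, and that $H_z$ takes a negative value if $H'_t$ does. So the relabeled test is correct for $H'$.

Now take a correct polynomial test for $\Gamma$, and let the integer $R\ge2$ exceed the degrees of its labels. For $\sigma\in\{\pm1\}^k$, put $t_a:=1-\sigma_a\epsilon^{R^a}$. Expand each label in the variables $1-t_a$. Distinct monomials yield distinct powers of $\epsilon$. Hence, for small $\epsilon$, the sign of the label is $\pm\prod_{a\in S}\sigma_a$, where the set $S$ and the leading sign depend only on the label.

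The vectors $\sigma$ that follow the same path as $(1,\dots,1)$ are therefore the solutions of a homogeneous linear system over the field with two elements, with one equation per inner node of the path. That path accepts, while every other $\sigma$ has some $t_a>1$ and must be rejected. Thus the system has only one solution, so it has at least $k$ equations. ∎

We will obtain degenerations from a standard fact of second-order perturbation theory.

**Lemma 1** *Let $H^\epsilon:=H_0+\epsilon H_1+\epsilon^2H_2$, where $H_0\succeq0$ and $H_1(v)=0$ for all $v\in\mathcal N:=\ker H_0$. Define*
$$H'(v):=H_2(v)-\langle H_1v,H_0^+H_1v\rangle,\qquad v\in\mathcal N.$$
*If $H'\succ0$, then $H^\epsilon\succ0$ for all small $\epsilon>0$. Moreover, $H^\epsilon(v/\epsilon-H_0^+H_1v)\to H'(v)$ for each $v\in\mathcal N$.*

**Proof.** The form $(v,w)\mapsto H^\epsilon(v/\epsilon+w)$ on $\mathcal N\times\mathcal N^\perp$ converges to
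$$H_2(v)+2\langle H_1v,w\rangle+H_0(w)=H'(v)+H_0(w+H_0^+H_1v).$$
Both claims follow, since $H_0$ is positive definite on $\mathcal N^\perp$. ∎

We pass from (2) to (5) through an intermediate family. Fix sizes $p_\alpha,q_\alpha\ge0$ for $\alpha=1,\dots,8$, with sums $p$ and $q$. Let $C$ and $D$ be symmetric matrices of orders $p$ and $q$, partitioned according to these sizes. For $v=(v_\alpha)$ with $v_\alpha\in\Re^{p_\alpha}\otimes\Re^{q_\alpha}$, define
$$K_{C,D}(v):=\sum_\alpha\langle v_\alpha,(C_{\alpha\alpha}\boxplus D_{\alpha\alpha})v_\alpha\rangle+\sum_{\alpha\ne\beta}\langle v_\alpha,(C_{\alpha\beta}\otimes D_{\alpha\beta})v_\beta\rangle. \tag{6}$$

The next proposition finds a large cube in this family. Strassen's construction calls for weighting a variable with indices $(i,j)$ by a power of $\epsilon$ whose exponent is proportional to $ij$. Such a weight is not a function of $i$ times a function of $j$, so we build it up one binary digit of $i$ at a time. This is where the logarithm is lost.

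**Proposition 2** *Let $L\ge2$, $P:=2^L$, $1\le m<P$, and $n\ge8P+(2L+3)m$. There are sizes with $2p+q=n$ and an integer $k\ge m(P-m)/2$ for which the following hold.*

*(a) $\tau(K)\ge k$.*

*(b) $I_k$ is a limit of matrices $[K_{C^a,D^a}(v^b)]_{a,b=1}^k$, in each of which the forms $K_{C^a,D^a}$ are positive definite and the off-diagonal blocks of $C^a,D^a$ do not depend on $a$.*

**Proof.** Let $i,i'$ range over $\{0,\dots,P-1\}$ and $j$ over $J:=\{P-m,\dots,P-1\}$. Write $i=\sum_{l=1}^Li_l2^{l-1}$ with $i_l\in\{0,1\}$. Consider the family
$$G_{g,T}(v):=\sum_{i,j}\Big(g_{0j}\prod_{l=1}^Lg_{lj}^{\,i_l}\Big)^2v_{ij}^2+\sum_{i,i',j}T_{ii'}v_{ij}v_{i'j},$$
whose parameters are the scalars $g_{lj}$, $0\le l\le L$, and a symmetric matrix $T$. We show that $G$ degenerates to $\Gamma$ and that $K$ degenerates to $G$.

*From $G$ to $\Gamma$.* Introduce a parameter $t_{ii'}=t_{i'i}$ for each pair $i<i'$ with $i+i'\in J$, and set all other $t_{ii'}$ to zero. The number of parameters is
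$$k:=\sum_{j\in J}\lceil j/2\rceil\ge m(P-m)/2.$$
Put
$$g_{0j}:=\epsilon^{-j^2},\qquad g_{lj}:=\epsilon^{2^{l+1}j}\ \ (l\ge1),\qquad T_{ii'}:=\epsilon^{2(i+i')^2}t_{ii'}.$$
In the variables $u_{ij}:=\epsilon^{4ij-j^2}v_{ij}$,
$$G_{g,T}(v)=\|u\|^2+\sum_{i,i',j}\epsilon^{2(i+i'-j)^2}t_{ii'}u_{ij}u_{i'j}.$$
As $\epsilon\to0$, only the terms with $i+i'=j$ remain in the sum. Each parameter $t_{ii'}$ then couples the single pair $u_{i,i+i'},u_{i',i+i'}$, and these pairs are disjoint. The limit is (5), so (D1) and (D2) hold. Neither $g$ nor the approximants depend on $t$.

*From $K$ to $G$.* Let $\pi(i):=\lfloor i/2\rfloor+2^{L-1}i_1$ be the cyclic shift of the binary digits. Then $\pi^L$ is the identity, and the lowest digit of $\pi^{l-1}(i)$ is $i_l$. In variables $v^l_{ij}$, $0\le l\le L+1$, define
$$H_0:=\sum_{i,j}\Big[(v^1_{ij}-g_{0j}v^0_{ij})^2+\sum_{l=1}^L\big(v^{l+1}_{\pi(i)j}-g_{lj}^{\,i_1}v^l_{ij}\big)^2\Big],$$
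$$H_2:=\sum_{i,j}(v^{L+1}_{ij})^2+\sum_{i,i',j}T_{ii'}v^0_{ij}v^0_{i'j}.$$
The kernel of $H_0$ is parameterized by $v^0$, and on it $v^{L+1}_{ij}=g_{0j}\prod_{l=1}^Lg_{lj}^{\,i_l}\,v^0_{ij}$. Thus $H_2$ restricts to $G_{g,T}(v^0)$. By Lemma 1, $H_0+\epsilon^2H_2$ satisfies (D1) and (D2), with approximants independent of $T$. It remains to write it in the form (6).

Regard $i$ as the left index of $v^l_{ij}$ and $(l,j)$ as its right index. Put the variables with $l=0$ in one group. Divide the others into six groups $(\rho,\theta)$, according to $\rho=l\bmod3$ and $\theta=i_1$. Each group is the product of a set of left indices and a set of right indices. With brackets denoting indicators, and primes marking the indices of the second group, the nonzero blocks of $H_0+\epsilon^2H_2$ are the following and their transposes.

- The diagonal block of the group $l=0$ is $\epsilon^2T\boxplus\mathrm{diag}[g_{0j}^2]$.
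- The diagonal block of $(\rho,\theta)$ is a diagonal matrix, with entries $1+g_{lj}^{2\theta}$ for $l\le L$ and $1+\epsilon^2$ for $l=L+1$. These depend only on the right index.
- The block joining the group $l=0$ to $(1,\theta')$ has entries $[i'=i]\cdot\big(-g_{0j}[l'=1,\,j'=j]\big)$.
- The block joining $(\rho,\theta)$ to $(\rho+1,\theta')$ has entries $[i'=\pi(i)]\cdot\big(-g_{lj}^{\,\theta}[l'=l+1,\,j'=j]\big)$. No terms with $l'=l-1$ occur here, because $\rho+1\not\equiv\rho-1\pmod3$.

So the diagonal blocks are Kronecker sums and the others are Kronecker products. The factors are polynomial in $(\epsilon,g,T)$, and those of the off-diagonal blocks depend only on $g$. The seven left sizes add up to $P+6(P/2)=4P$, and the right sizes to $m+2(L+1)m$. Taking $p_8:=0$ and $q_8:=n-8P-(2L+3)m$ adds no variables and gives $2p+q=n$. Hence $K$ degenerates to $G$, and (a) follows from Prop. 1.

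For (b), fix $\delta\in(0,1)$. Let $t^a\in\Re^k$ have $a$th entry $0$ and all other entries $1-\delta$. Let $u^b$ have entries $1/\sqrt2$ and $-1/\sqrt2$ in positions $2b-1$ and $2b$, and zeros elsewhere. Then $\Gamma_{t^a}\succ0$, and $\Gamma_{t^a}(u^b)$ is $1$ for $a=b$ and $\delta$ otherwise.

Carry these $k$ forms and $k$ vectors back through the two degenerations, using at each stage one sufficiently small $\epsilon$ for all of them. The first stage yields the same $g$ for every $a$. Therefore, at both stages, the approximants do not depend on $a$, and neither do the final off-diagonal blocks. The forms stay positive definite by (D1), and the $k^2$ values change by less than $\delta$ by (D2). Now let $\delta\to0$. ∎

We next show that the whole family (6) arises from the AHO form by perturbing $y$ alone, near a single pair.

**Proposition 3** *Let $\gamma>4/5$, let sizes be given with $p,q\ge1$, and let $n=2p+q$. There is a pair $(\bar x,\bar y)\in\mathcal S_{++}\times\mathcal S_{++}$ satisfying (3) such that the family $y\mapsto Q_{\bar x,y}$ degenerates to $K$ at $\bar y$. The approximants depend on $C,D$ only through their off-diagonal blocks.*

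**Proof.** *Step 1: a reference pair.* For small $\xi>0$, put
$$a:=1-\xi,\quad c:=\frac1{1-2\xi},\quad b:=c-\xi,\qquad x_*:=\begin{bmatrix}a&1\\1&b\end{bmatrix},\quad y_*:=\begin{bmatrix}a&-1\\-1&b\end{bmatrix}.$$
Then
$$a^{-2}+b^{-2}=2-2\xi^2+O(\xi^3)<2. \tag{7}$$
Since $2/(ab)\le a^{-2}+b^{-2}$, we get $ab>1$, so $x_*$ and $y_*$ are positive definite. Let
$$x^0:=(x_*\otimes I_p)\oplus\xi I_q,\qquad y^0:=(y_*\otimes I_p)\oplus\xi I_q.$$
The matrix $x_*y_*$ is the square of $\begin{bmatrix}-a&1\\-1&b\end{bmatrix}$, whose eigenvalues are $-\xi$ and $(1+2c)\xi$. So $x^0y^0$ has just the two eigenvalues $\xi^2$ and $(1+2c)^2\xi^2$, and their ratio tends to $9$ as $\xi\to0$. Fix $\xi$ so small that (7) holds and $(x^0,y^0)$ satisfies (3), with $\omega$ the mean of these two eigenvalues.

At $(x^0,y^0)$, the second form on the right of (4) is $2\xi^2\|\cdot\|^2$. The first, evaluated at a symmetric matrix with $p\times p$ blocks $d_{11},d_{12},d_{22}$, equals
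$$\big(2a^2\|d_{11}\|^2+2b^2\|d_{22}\|^2-\|d_{11}+d_{22}\|^2\big)+\big((a+b)^2\|d_{12}\|^2-\|d_{12}+d_{12}^T\|^2\big).$$
This is positive definite, by (7) and the Cauchy–Schwarz inequality for the first bracket, and by $(a+b)^2\ge4ab>4$ for the second. Hence every pair near $(x^0,y^0)$ with the same block structure is positive definite, satisfies (3), and makes the first two forms in (4) positive definite. For such pairs we need only study the third form.

*Step 2: separating the eight groups.* Define
$$h(u,w):=\big(x_*+(\xi+u)I_2\big)\circ\big(y_*+(\xi+w)I_2\big)=\begin{bmatrix}u+w+uw&w-u\\w-u&(c+u)(c+w)-1\end{bmatrix}.$$
Near $(0,0)$ the lower right entry is positive. By the implicit function theorem, its Schur complement vanishes there exactly on the graph of an analytic function
$$w=\varphi(u)=-u+\Big(1+\frac4{c^2-1}\Big)u^2+O(u^3),$$
and is positive above the graph. For small $\eta>0$, set $u_\alpha:=\alpha\eta$, $w_\alpha:=\varphi(u_\alpha)$, and
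$$h_{\alpha\beta}:=h\Big(\frac{u_\alpha+u_\beta}2,\frac{w_\alpha+w_\beta}2\Big),\qquad X_{\alpha\beta}:=x_*+\Big(\xi+\frac{u_\alpha+u_\beta}2\Big)I_2.$$
As $\varphi$ is strictly convex near $0$, we have $h_{\alpha\beta}\succ0$ for $\alpha\ne\beta$. Each $h_{\alpha\alpha}$ is positive semidefinite of rank one, with a unit null vector $\psi_\alpha$ that tends to $(1,0)^T$ as $\eta\to0$. Put $\lambda_\alpha:=\psi_\alpha^TX_{\alpha\alpha}\psi_\alpha$ and, for $\alpha\ne\beta$,
$$\phi_{\alpha\beta}:=\tfrac12(X_{\alpha\beta}+X_{\beta\beta})\psi_\beta,\qquad \mu_{\alpha\beta}:=\phi_{\alpha\beta}^Th_{\alpha\beta}^{-1}\phi_{\alpha\beta},\qquad \nu_{\alpha\beta}:=\phi_{\beta\alpha}^Th_{\alpha\beta}^{-1}\phi_{\alpha\beta}=\nu_{\beta\alpha}.$$
As $\eta\to0$, we have $\lambda_\alpha\to1$ and $\phi_{\alpha\beta}\to(1,1)^T$, and the adjugate of $h_{\alpha\beta}$ tends to $\mathrm{diag}[c^2-1,0]$. Thus $\nu_{\alpha\beta}\det h_{\alpha\beta}\to c^2-1>0$.

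Let $\bar x:=x_1\oplus x_2$, where
$$x_1:=x_*\otimes I_p+I_2\otimes\bigoplus_\alpha\frac{u_\alpha}2I_{p_\alpha},\qquad x_2:=\bigoplus_\alpha\Big(\xi+\frac{u_\alpha}2\Big)I_{q_\alpha}.$$
Define $\bar y$ in the same way from $y_*$ and the $w_\alpha$. Fix $\eta$ so small that all $\lambda_\alpha$ and $\nu_{\alpha\beta}$ are positive and that the conclusions of Step 1 hold near $(\bar x,\bar y)$.

*Step 3: the perturbation.* Given $C$ and $D$, let $C',D'$ have zero diagonal blocks and off-diagonal blocks
$$C'_{\alpha\beta}:=C_{\alpha\beta},\qquad D'_{\alpha\beta}:=-D_{\alpha\beta}/(2\nu_{\alpha\beta}).$$
Let $C'',D''$ be the block-diagonal matrices given by
$$\lambda_\alpha C''_{\alpha\alpha}:=C_{\alpha\alpha}+\sum_{\beta\ne\alpha}\mu_{\beta\alpha}C'_{\alpha\beta}C'_{\beta\alpha},\qquad \lambda_\alpha D''_{\alpha\alpha}:=D_{\alpha\alpha}+\sum_{\beta\ne\alpha}\mu_{\beta\alpha}D'_{\alpha\beta}D'_{\beta\alpha}. \tag{8}$$
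All four matrices are symmetric. Take
$$y:=\bar y+\Big(\big(I_2\otimes(\epsilon C'+\epsilon^2C'')\big)\oplus(\epsilon D'+\epsilon^2D'')\Big).$$
This is polynomial in $(\epsilon,C,D)$ and equals $\bar y$ at $\epsilon=0$.

The third form in (4) acts on the direct sum of the spaces $E_{\alpha\beta}:=\Re^2\otimes\Re^{p_\alpha}\otimes\Re^{q_\beta}$. On $E_{\alpha\beta}$, the matrix $X:=x_1\boxplus x_2$ acts as $X_{\alpha\beta}\otimes I$. The form equals $H_0+\epsilon H_1+\epsilon^2H_2$, where $H_0$ acts on $E_{\alpha\beta}$ as $h_{\alpha\beta}\otimes I$ and
$$H_1=X\circ\big(I_2\otimes(C'\boxplus D')\big),\qquad H_2=X\circ\big(I_2\otimes(C''\boxplus D'')\big).$$
Thus $H_0\succeq0$, and its kernel consists of the vectors $\hat v:=\sum_\alpha\psi_\alpha\otimes v_\alpha$ with $v_\alpha\in\Re^{p_\alpha}\otimes\Re^{q_\alpha}$.

The vector $H_1\hat v$ has no component in any $E_{\alpha\alpha}$, so $H_1(\hat v)=0$. Its component in $E_{\alpha\beta}$, $\alpha\ne\beta$, is
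$$\phi_{\alpha\beta}\otimes(C'_{\alpha\beta}\otimes I)v_\beta+\phi_{\beta\alpha}\otimes(I\otimes D'_{\beta\alpha})v_\alpha.$$
Consequently,
$$\begin{aligned}\langle H_1\hat v,H_0^+H_1\hat v\rangle=\sum_{\alpha\ne\beta}\Big[&\mu_{\alpha\beta}\|(C'_{\alpha\beta}\otimes I)v_\beta\|^2+\mu_{\beta\alpha}\|(I\otimes D'_{\beta\alpha})v_\alpha\|^2\\&+2\nu_{\alpha\beta}\langle v_\alpha,(C'_{\alpha\beta}\otimes D'_{\alpha\beta})v_\beta\rangle\Big],\end{aligned}$$
while
$$H_2(\hat v)=\sum_\alpha\lambda_\alpha\langle v_\alpha,(C''_{\alpha\alpha}\boxplus D''_{\alpha\alpha})v_\alpha\rangle.$$
In the difference $H_2(\hat v)-\langle H_1\hat v,H_0^+H_1\hat v\rangle$, the squared norms cancel the sums in (8), and what remains is $K_{C,D}(v)$. Lemma 1, together with (4) and Step 1, gives (D1) and (D2). The approximants involve only $H_0$ and $H_1$, hence only the off-diagonal blocks of $C$ and $D$. ∎

Combining Props. 1–3 gives our main result.

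**Proposition 4** *There is an $n_0$ with the following property. For every $n\ge n_0$ and $\gamma>4/5$, there is a pair $(\bar x,\bar y)\in\mathcal S_{++}\times\mathcal S_{++}$ satisfying (3), with $\bar x$ diagonal, for which (a) and (b) hold.*

*(a) Let $\mathcal Z$ be any affine subspace of $\mathcal S\times\mathcal S$ containing $\{\bar x\}\times\mathcal S$. Every sign test that has real-analytic labels and is correct for $Q$ on a ball of $\mathcal Z$ centered at $(\bar x,\bar y)$ has depth at least $n^2/(150\log_2n)$.*

*(b) Let $F$ be an affine mapping from $\mathcal S\times\Re^l$, with $l$ arbitrary, to the symmetric matrices of order $s$. Suppose that*
$$\mathcal C:=\{y\in\mathcal S:\ F(y,\omega)\succeq0\text{ for some }\omega\in\Re^l\}$$
*contains $\mathcal K(\bar x)$ and is contained in its closure. Then $s\ge n^2/(150\log_2n)$.*

**Proof.** Let $P=2^L$ be the power of two in $(n/24,n/12]$, and let $m:=\lfloor(n-8P)/(2L+3)\rfloor$. As $n\to\infty$, we have $m\sim(n-8P)/(2\log_2n)$ and $m=o(P)$. Also $P(n-8P)\ge n^2/36$. So for large $n$, Prop. 2 applies and gives
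$$k\ge\frac{m(P-m)}2\ge(1-o(1))\frac{n^2}{144\log_2n}\ge\frac{n^2}{150\log_2n}.$$
Take $(\bar x,\bar y)$ from Prop. 3 for the sizes given by Prop. 2. An orthogonal similarity, applied to $x$, $y$, and $d$, makes $\bar x$ diagonal and preserves (2) and (3).

(a) The degeneration of Prop. 3 takes its values in $\{\bar x\}\times\mathcal S\subset\mathcal Z$. By Prop. 1 and Prop. 2(a), the depth is at least $\tau(K)\ge k$.

(b) Apply Prop. 3, with one small $\epsilon$, to the forms and vectors of Prop. 2(b). The off-diagonal blocks are the same for all $a$, so the approximants are too. It follows that $I_k$ is a limit of matrices
$$[Q_{\bar x,y^a}(d^b)]_{a,b=1}^k,\qquad y^a\in\mathcal K(\bar x),\quad d^b\in\mathcal S. \tag{9}$$

We factor these matrices as in [4]. Let $\mathcal A$ be the affine hull of $\{(y,\omega):F(y,\omega)\succeq0\}$. The kernel of $F$ at a relative interior point of this set is annihilated by $F$ throughout $\mathcal A$. After restricting to the orthogonal complement of that kernel, which does not increase $s$, we may assume that $F\succ0$ at some point of $\mathcal A$.

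The linear function $y\mapsto Q_{\bar x,y}(d^b)$ has infimum $0$ on the cone $\mathcal K(\bar x)$, hence on $\mathcal C$. By semidefinite duality under Slater's condition, there is a $Z^b\succeq0$ with $Q_{\bar x,y}(d^b)=\langle F(y,\omega),Z^b\rangle$ on $\mathcal A$. Choose $\omega^a$ with $U^a:=F(y^a,\omega^a)\succeq0$. Then the entries of (9) are $\langle U^a,Z^b\rangle$.

The $k\times k$ matrices that admit such a factorization, with positive semidefinite factors of order at most $s$, form a closed set [3, Thm. 2.12]. The matrix $I_k$ admits one only if $s\ge k$ [3, Example 2.11]. Hence $s\ge k$. ∎

Call a condition *exact* on a set of pairs if, within that set, it holds whenever $Q_{x,y}\succ0$ and fails whenever $Q_{x,y}$ takes a negative value. Every necessary and sufficient condition for (1) to be uniquely solvable for all data is exact.

**Corollary 1** *In the setting of Prop. 4(a), suppose that a condition is exact on a ball of $\mathcal Z$ centered at $(\bar x,\bar y)$. Suppose also that it is either (i) a Boolean combination of $s$ strict or weak inequalities, or (ii) a strict or weak symmetric matrix inequality of order $s$, where all functions involved are real-analytic on the ball. Then $s\ge n^2/(150\log_2n)$.*

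**Proof.** In case (i), querying those of the $s$ functions that are not identically zero gives a correct sign test of depth at most $s$. Case (ii) reduces to (i). Indeed, a symmetric matrix is positive definite (semidefinite) exactly when the $s$ elementary symmetric functions of its eigenvalues are positive (nonnegative), and these are polynomials in its entries. ∎

In particular, any smaller sufficient condition of either kind misses pairs, arbitrarily close to $(\bar x,\bar y)$, at which the AHO direction exists for all data.

Prop. 4 concerns a specially constructed $\bar x$. If we ask instead about degrees, or forbid auxiliary variables, there is a sharp bound that holds for almost every $x$. Passing from irreducibility to a degree bound is a standard argument (see [5]), which we include for completeness.

**Proposition 5** *Let $n\ge2$, and let $x\in\mathcal S_{++}$ have distinct eigenvalues. The determinant $\Delta(y)$ of $Q_{x,y}$ is an irreducible polynomial of degree $N$. Every sign test with labels polynomial in $y$ that is correct on $\mathcal S_{++}$ has a label divisible by $\Delta$. Every LMI in $y$ alone that is exact on $\{x\}\times\mathcal S_{++}$ has order at least $N$.*

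**Proof.** We may assume $x=\mathrm{diag}[\lambda_1,\dots,\lambda_n]$. Write $y_i:=y_{ii}$. For diagonal $y$,
$$Q_{x,y}(d)=\sum_i2\lambda_iy_id_{ii}^2+\sum_{i<j}(\lambda_i+\lambda_j)(y_i+y_j)d_{ij}^2.$$
So $\Delta$ restricts on the diagonal matrices to a positive multiple of $\prod_{i\le j}(y_i+y_j)$, which is squarefree of degree $N$.

Now allow one off-diagonal entry $y_{ij}=y_{ji}=b$. By (4), the form in $(d_{ii},d_{ij},d_{jj})$ splits off. It equals
$$2\lambda_iy_id_{ii}^2+2\lambda_jy_jd_{jj}^2+(\lambda_i+\lambda_j)(y_i+y_j)d_{ij}^2+b(3\lambda_i+\lambda_j)d_{ii}d_{ij}+b(\lambda_i+3\lambda_j)d_{ij}d_{jj}.$$
As in [13, Prop. 3], its determinant is a positive multiple of
$$\Delta_{ij}:=8\lambda_i\lambda_j(\lambda_i+\lambda_j)\,y_iy_j(y_i+y_j)-b^2\big[\lambda_i(\lambda_i+3\lambda_j)^2y_i+\lambda_j(3\lambda_i+\lambda_j)^2y_j\big]. \tag{10}$$
The two coefficients in the bracket are positive and differ by $(\lambda_i-\lambda_j)^3\ne0$. So the bracket is coprime to $y_iy_j(y_i+y_j)$. Eisenstein's criterion at the prime $y_i$, applied to (10) as a polynomial in $b$, shows that $\Delta_{ij}$ is irreducible.

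It follows that $\Delta_{ij}$ divides the restriction of some irreducible factor $f_{ij}$ of $\Delta$. On the diagonal matrices, $f_{ij}$ is then divisible by $y_iy_j(y_i+y_j)$. By squarefreeness, each $y_i$ divides the diagonal restriction of only one factor, so all the $f_{ij}$ coincide. This common factor has degree at least $N$, and therefore $\Delta$ is irreducible.

Next, suppose that the product $f$ of the labels of a correct test is not divisible by $\Delta$. The set $W$ of common zeros of $f$ and $\Delta$ then has dimension at most $N-2$. When $b^2=y_iy_j$, the expression (10) equals
$$-y_iy_j(\lambda_i-\lambda_j)^2(\lambda_iy_i+\lambda_jy_j),$$
which is negative for $y_i,y_j>0$. A small perturbation gives $y^-\in\mathcal S_{++}$ such that $Q_{x,y^-}$ takes a negative value and $\Delta(y^-)\ne0$.

The lines through $y^-$ that meet $W$ cover a set of dimension at most $N-1$. Choose $y^+$ outside this set in the open cone $\mathcal K(x)$, which is nonempty since it contains $I_n$. The polynomial $\Delta$ has finitely many zeros on the segment from $y^+$ to $y^-$. One of them is therefore a limit both of points where $Q\succ0$ and of points where $Q$ takes a negative value. At this zero $f\ne0$, so the test gives one answer throughout a neighborhood of it, a contradiction.

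Finally, as in the proof of Cor. 1, an exact LMI of order $s$ yields a correct test whose labels have degree at most $s$. Hence $s\ge N$. ∎

For diagonal $x\in\mathcal S_{++}$ and any $y\in\mathcal S_{++}$, the form (2) is positive definite on the diagonal matrices $d$. If these come first in a basis of $\mathcal S$, only the last $n(n-1)/2$ leading principal minors need to be tested. For $n=2$ this leaves the single inequality $\Delta_{12}>0$. It is the second of the two inequalities in [13, Eq. (10)], so the first is redundant.

For large $n$, the least number of polynomial inequalities in an exact criterion for such pairs therefore lies between $n^2/(150\log_2n)$ and $n(n-1)/2$. We do not know whether the logarithm can be removed. Our lower bounds concern exact criteria, and they leave open how well small criteria can approximate $\mathcal K(x)$.
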